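# Sharp error bounds for CholeskyQR2 and Shifted CholeskyQR3 with and without the randomized model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how ill-conditioned a tall matrix $X\in\mathbb R^{m\times n}$ may be for Shifted CholeskyQR3. We assume that the entries of each matrix operation share one order of summation. For arbitrary rounding errors, $\kappa_2(X)\lesssim(m\sqrt n\,u)^{-1}$ is sufficient, and the standard orthogonality and residual bounds improve by a factor of order $\sqrt n$. If the first Gram matrix follows the randomized model, as Guan and Fan assume, their shift can be reduced by a factor of order up to $n$, and their range of $\kappa_2(X)$ widened by a factor of order up to $n^{3/4}$. If all steps follow the model, $\kappa_2(X)\lesssim(\sqrt{m\log n}\,u)^{-1}$ is sufficient. In all three cases, the shift, the range of $\kappa_2(X)$ and the orthogonality bound have optimal order. The lower bounds come from explicit matrices under rounding to nearest and stochastic rounding, including matrices on which no shift prevents breakdown.

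## 1. Introduction

CholeskyQR factors a full-rank $X\in\mathbb R^{m\times n}$, $m\ge n$, by forming its Gram matrix, computing a Cholesky factor and solving a triangular system. It is attractive for tall matrices because it consists of matrix-matrix operations and needs little communication. Algorithm 1 includes a shift $s\ge0$, and plain CholeskyQR is the case $s=0$. We call one run of Algorithm 1 a *pass*.

> **Algorithm 1.** $[W,Y]=\mathrm{SCholeskyQR}(X,s)$:
> $G=X^\top X$; $\;Y=\mathrm{Cholesky}(G+sI)$; $\;W=XY^{-1}$.

### 1.1. The algorithms considered

One pass loses orthogonality in proportion to $\kappa_2(X)^2$. CholeskyQR2 [16] repairs this with a second pass. Shifted CholeskyQR3 [5] starts with a shifted pass, which lowers the condition number until CholeskyQR2 applies.

> **Algorithm 2.** $[Q,R]=\mathrm{CholeskyQR2}(X)$:
> $[W,Y]=\mathrm{CholeskyQR}(X)$; $\;[Q,Z]=\mathrm{CholeskyQR}(W)$; $\;R=ZY$.

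> **Algorithm 3.** $[Q,R]=\mathrm{SCholeskyQR3}(X,s)$:
> $[W,Y]=\mathrm{SCholeskyQR}(X,s)$; $\;[Q,Z]=\mathrm{CholeskyQR2}(W)$; $\;R=ZY$.

### 1.2. Earlier results and remaining problems

The deterministic analyses [5, 16] give a shift of order $mnu\|X\|_2^2$, the range $\kappa_2(X)\lesssim(mnu)^{-1}$ and a loss of orthogonality of order $mnu$. Fan, Guan and Qiao [4] replace $\|X\|_2$ in the shift by the largest column norm. Guan and Fan [6] apply the randomized model to the first Gram matrix. This lowers the shift, but the factor $mn$ remains for the later passes.

Recent papers treat mixed precision [10], Q-less variants [1] and a sharper dependence of one pass on conditioning [2]. The shift in [10], for example, still carries the factor $mn$. We know of no matching lower bounds for these results. It has therefore been unclear how much of the dependence on $m$ and $n$ belongs to the algorithm, and whether a better shift could remove it.

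### 1.3. Contributions

We answer both questions in three models of rounding errors, one of which is that of [6]. Theorems 1 and 2 give improved bounds with explicit constants, without neglecting higher-order terms. Theorem 3 gives matching lower bounds in actual floating-point arithmetic.

For the upper bounds, we estimate whole matrices of partial sums and avoid the usual leading term $|X|^\top|X|$. This needs a common order of summation (Assumption 1), which the earlier bounds do not require.

Several ingredients are known. Summation errors are expressed through partial sums in [8, Section 4.2] and [7], and through matrices of partial sums in the second-moment analysis [12]. For the Cholesky step alone, a bound of order $n^{3/2}u$ goes back to Wilkinson [15]; see also [9]. Tropp [14, Theorem 5.2] analyzes that step by matrix martingales in an idealized model of stochastic rounding. We chain the passes as in [5, 16]. The lower bounds exploit stagnation of sums, which is discussed in [3].

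### 1.4. Outline and notation

Section 2 collects known results. Sections 3 and 4 treat CholeskyQR2 and Shifted CholeskyQR3. Section 5 proves the lower bounds, and Section 6 concludes.

We write $\|A\|_g$ for the largest Euclidean norm of a column of $A$, $\widetilde Y$ for the strictly upper triangular part of $Y$, and $\mathbf 1$ for a vector of ones. The semidefinite order is $\preceq$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 2. Some known results

### 2.1. Rounding errors

Every arithmetic operation and square root returns its exact result times $1+\delta$, with $|\delta|\le u$. Overflow and underflow are excluded. Put $\gamma_k=ku/(1-ku)$.

**Lemma 1** ([8, Theorems 10.3 and 8.5]). *If Cholesky factorization of a symmetric $G\in\mathbb R^{n\times n}$ completes, its computed factor satisfies $|Y^\top Y-G|\le\gamma_{n+1}|Y|^\top|Y|$. The solution of $w^\top Y=x^\top$ computed by substitution satisfies $w^\top(Y+\Delta Y)=x^\top$ with $|\Delta Y|\le\gamma_n|Y|$.*

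Errors $\delta_1,\delta_2,\dots$, listed in order of occurrence, follow the *randomized model* if $\mathbb E(\delta_t\mid\delta_1,\dots,\delta_{t-1})=0$. Stochastic rounding has this property [3].

### 2.2. Martingale inequalities

The next lemma contains variants of inequalities of Tropp [13] and Pinelis [11]. We include the proof because the bound on the coefficients is part of the event.

**Lemma 2.** *Let finitely many $\delta_t$ follow the randomized model, and let the matrix $H_t$ be determined by $\delta_1,\dots,\delta_{t-1}$. Put $S=\sum_t\delta_tH_t$ and fix $\eta,\sigma>0$.*

*(a) If the $H_t$ are symmetric of order $d$, then*
$$\Pr\Big(\lambda_{\max}(S)>\eta u\sigma\ \text{ and }\ \big\|\textstyle\sum_tH_t^2\big\|_2\le\sigma^2\Big)\le d\,e^{-\eta^2/2}.$$

*(b) For matrices of any shape,*
$$\Pr\Big(\|S\|_F>\eta u\sigma\ \text{ and }\ \textstyle\sum_t\|H_t\|_F^2\le\sigma^2\Big)\le2e^{-\eta^2/2}.$$

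*Proof.* Let $S_t$ be the partial sums, $\theta=\eta/(u\sigma)$, and $\mathbb E_t$ the expectation given $\delta_1,\dots,\delta_{t-1}$.

(a) Hoeffding's lemma in an eigenbasis of $H_t$ gives $\log\mathbb E_te^{\theta\delta_tH_t}\preceq\theta^2u^2H_t^2/2$. By Lieb's theorem, $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Z)$ for fixed symmetric $A$ and random symmetric $Z$ [13]. Hence
$$\operatorname{tr}\exp\Big(\theta S_t-\tfrac12\theta^2u^2\sum_{i\le t}H_i^2\Big)$$
is a supermartingale starting at $d$. Its final value exceeds $e^{\eta^2/2}$ on the event. Apply Markov's inequality.

(b) We have
$$\mathbb E_t\cosh(\theta\|S_t\|_F)\le\tfrac12\sum_\pm\cosh(\theta\|S_{t-1}\pm uH_t\|_F)\le\cosh(\theta\|S_{t-1}\|_F)\cosh(\theta u\|H_t\|_F).$$
The first step uses convexity in $\delta_t$. The second uses convexity of $x\mapsto\cosh(\theta\sqrt x)$, by which the middle expression is largest when the two matrices are parallel. So $\cosh(\theta\|S_t\|_F)\exp(-\frac12\theta^2u^2\sum_{i\le t}\|H_i\|_F^2)$ is a supermartingale starting at $1$, and Markov's inequality applies again. ∎

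### 2.3. The bounds of Guan and Fan

We record [6, Theorems 2 and 3] for comparison only. Let $j=\|X\|_F/\|X\|_2$, and let the first Gram matrix follow the randomized model. Under (3.1) below, that paper takes
$$s=11(\eta\sqrt m+n+1)u\|X\|_F^2,\qquad \kappa_2(X)\le\frac1{77ju\sqrt{(\eta\sqrt m+n+1)(m+n+1)n}}.\tag{2.1}$$
Its conclusion is that, with probability at least $1-2mn^2e^{-\eta^2(1-u)^2/2}$,
$$\|Q^\top Q-I\|_F\le6(m+n+1)nu,\qquad\|QR-X\|_F\le(5.08j+3.46\sqrt n)n^{3/2}u\|X\|_2.$$

## 3. An error analysis of CholeskyQR2 in three models

### 3.1. General settings

Each step evaluates entries of an expression $C\pm AB$, possibly with $C=0$. This is clear for Gram matrices and products of triangular factors. Cholesky factorization of $G$ evaluates the upper triangle of $G-\widetilde Y^\top\widetilde Y$, with a division or square root after each sum. Substitution evaluates $X-W\widetilde Y$, with a division after each sum.

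**Assumption 1.** Within one step, all entries are summed along the same binary tree, fixed in advance. Terms that vanish by triangular structure are skipped.

The tree and the schedule of operations are otherwise arbitrary. The usual loops satisfy this assumption, as do blocked or row-distributed versions that treat all entries alike.

We consider three models.

- **Model I:** the rounding errors are arbitrary.
- **Model II:** the errors in the first Gram matrix follow the randomized model, and the rest are arbitrary. This is the model of [6].
- **Model III:** all errors follow the randomized model.

Let $2\le n\le m$ and $\eta\ge2$. We keep the size restriction used for Shifted CholeskyQR3 in [6],
$$\big(\max(m,\eta\sqrt m)+n+1\big)nu\le\tfrac1{1100},\tag{3.1}$$
where $\eta\sqrt m$ is omitted in Model I. For a pass with input $X$, put $\alpha=\|X\|_2$, $\beta=\|X\|_F$, $j=\beta/\alpha$ and
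$$\varepsilon=1.01(g+5c)u,$$
with the following parameters.

| Model | $g$ | $c$ | $b$ |
|---|---|---|---|
| I | $mj$ | $(n+1)j$ | $n+1$ |
| II | $\eta\sqrt m$ | $(n+1)j$ | $n+1$ |
| III | $\eta\sqrt m$ | $\eta\sqrt{n+1}$ | $\eta\sqrt{n+1}$ |

Since $1\le j\le\sqrt n$ and $n+1\le1.5m$, we have
$$\varepsilon\le\frac j{150n}\le0.005,\qquad nbu\le0.00112,\qquad b\le c.\tag{3.2}$$

Let $\varepsilon_1$ be the value of $\varepsilon$ for the first pass. In Model II, the later passes fall under Model I. Thus every later pass has $\varepsilon\le\varepsilon_2\le0.005$, where
$$\varepsilon_2=\begin{cases}1.01\,(m+5(n+1))\sqrt n\,u&\text{in Models I and II},\\ 1.01\,\eta(\sqrt m+5\sqrt{n+1})\,u&\text{in Model III}.\end{cases}$$
Finally, let $\varphi_0$ equal $0$, $2ne^{-\eta^2/2}$ and $16n^2e^{-\eta^2/2}$ in Models I, II and III, respectively.

### 3.2. The result for CholeskyQR2

**Theorem 1** (Error bounds for CholeskyQR2). *Suppose that Assumption 1 and (3.1) hold and that $8\varepsilon_1\kappa_2(X)^2\le1$. With probability at least $1-\varphi_0$, CholeskyQR2 completes and*
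$$\|Q^\top Q-I\|_F\le4\varepsilon_2\quad\text{(Models I, II)},\qquad\|Q^\top Q-I\|_2\le4\varepsilon_2\quad\text{(Model III)},\tag{3.3}$$
$$\|QR-X\|_F\le8b\sqrt n\,u\|X\|_2.\tag{3.4}$$

### 3.3. Lemmas for the proof of Theorem 1

Suppose that some entries of $C\pm AB$ are evaluated. Let $z_t$ be the exact result of the $t$-th multiplication or addition on its computed operands. The error in one computed sum is exactly $\sum\pm\delta_tz_t$, taken over the operations for that entry. If the sum is then divided by $y$, then $y$ times the computed quotient contains one further error $\delta_tz_t$, where $z_t$ is the computed sum.

The $z_t$ belonging to one internal node of the tree form a matrix, with zeros where no operation occurs. We call it a *layer*. The divisions form one more layer. In a symmetric computation, an operation for position $(p,q)$ is also entered at $(q,p)$. The number of layers is $\ell=m-1$ for a Gram matrix and $\ell\le n$ for the other steps.

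**Lemma 3** (Layers). *Let the inner dimension of $AB$ be at most $m$, and let $A$ and $B$ have rank at most $n$. Put*
$$\mu_F=1.001\big(\|C\|_F+\|A\|_2\|B\|_F\big),$$
$$\mu_2=1.001\big(\|C\|_2+\max(\|A\|_2\|B\|_g,\ \|A^\top\|_g\|B\|_2)\big).$$

*(a) In the Frobenius norm, each layer contributes at most $u\mu_F$ to the error, and all multiplications together contribute at most $\sqrt n\,u\mu_F$. The total is at most $(\ell+\sqrt n)u\mu_F$.*

*(b) $\sum_tz_t^2\le(\ell+1)\mu_F^2$.*

*(c) The sum of $z_t^2$ over any one row or column is at most $(\ell+1)\mu_2^2$.*

*Proof.* By Assumption 1, the exact partial sums at a node are, up to sign, entries of $C'\pm A_SB_S$. Here $C'\in\{0,C\}$, and one index set $S$ selects columns of $A$ and rows of $B$. A layer is therefore bounded entrywise in modulus by
$$|C'\pm A_SB_S|+\gamma_{m+1}(|C|+|A||B|).$$
We have $\|A_S\|_2\le\|A\|_2$, $\||A|\|_2\le\sqrt n\|A\|_2$ and $\gamma_{m+1}\sqrt n\le0.001$. So column $q$ of a layer has norm at most
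$$1.001(\|Ce_q\|_2+\|A\|_2\|Be_q\|_2).$$
For the multiplications,
$$\||A||B|\|_F\le\sqrt n\|A\|_2\|B\|_F,\qquad\sum_{p,k}a_{pk}^2b_{kq}^2\le\|A\|_2^2\|Be_q\|_2^2.$$
Transposition gives the corresponding row bounds. All three claims follow by summation. ∎

In the next two lemmas, $\|\cdot\|_*$ is the Frobenius norm for a pass in Model I and the $2$-norm otherwise. We call a pass *admissible* if
$$2\varepsilon\alpha^2\le s\le\frac{\beta^2}{75n},\qquad\text{or}\qquad s=0\ \text{ and }\ 8\varepsilon\kappa_2(X)^2\le1.$$

**Lemma 4** (Gram matrix and Cholesky factor). *In an admissible pass, Cholesky factorization completes and*
$$Y^\top Y=X^\top X+sI+E,\qquad\|E\|_*\le\varepsilon\alpha^2,\qquad\|Y\|_2\le1.01\alpha,\qquad\|Y\|_F\le1.01\beta.$$
*The exceptional probability is at most $0$, $2ne^{-\eta^2/2}$ and $2n(n+1)e^{-\eta^2/2}$ in the three models.*

*Proof.* Put $M=X^\top X+sI$. Admissibility and (3.2) give $M\succeq2\varepsilon\alpha^2I$ and $s+\varepsilon\alpha^2\le\beta^2/(50n)$. Hence every symmetric $E$ with $\|E\|_2\le\varepsilon\alpha^2$ satisfies
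$$M+E\succ0,\quad\|M+E\|_2\le1.02\alpha^2,\quad\operatorname{tr}(M+E)\le1.02\beta^2,\quad\|M+E\|_F\le1.02\alpha\beta.\tag{3.5}$$

*The Gram matrix.* By Lemma 3(a), its error $E_G$ satisfies
$$\|E_G\|_F\le1.001(m-1+\sqrt n)ju\alpha^2.$$
We can also write $E_G=\sum\delta_tH_t$, where $H_t=z_t(e_pe_q^\top+e_qe_p^\top)$ for $p<q$ and $H_t=z_te_pe_p^\top$ on the diagonal. The matrix $\sum H_t^2$ is diagonal, and its entries are the row sums in Lemma 3(c). In Models II and III, Lemma 2(a) applied to $\pm E_G$ therefore gives
$$\|E_G\|_2\le1.001\eta\sqrt m\,u\alpha^2$$
outside an event of probability $2ne^{-\eta^2/2}$.

*The shift and the square roots.* The $p$-th computed pivot is at most $(1+\gamma_{m+n+1})M_{pp}$, because only nonnegative terms are subtracted. Rounding its square root changes the square by a relative amount of at most $2u+u^2$. Together with the addition of $s$, this gives a diagonal error with entries of modulus at most $3.01uM_{pp}$. Its $2$-norm is at most $3.08u\alpha^2$, and its Frobenius norm is at most $3.08ju\alpha^2$.

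*The factorization.* If the computation stops at a nonpositive pivot, regard the outstanding operations that do not need its square root as performed exactly. Let the symmetric matrix $E_l$ collect the errors made in forming $G+sI$ and in computing the first $l$ rows $Y_l$ of $Y$. We prove by induction that $Y_l$ exists and $\|E_l\|_*\le\varepsilon\alpha^2$. The estimates above settle $l=0$.

Whenever the claim holds for $l$, the matrix $M+E_l-Y_l^\top Y_l$ vanishes in its first $l$ rows and columns. Its remaining block is a Schur complement of the positive definite matrix $M+E_l$. Thus $Y_l^\top Y_l\preceq M+E_l$, and
$$\|Y_l\|_2^2\le1.02\alpha^2,\qquad\|Y_l\|_F^2\le1.02\beta^2.\tag{3.6}$$

Assume the claim up to $l-1$. The sums for rows $1,\dots,l$ are entries of $C-B^\top B$, with $C=M+E_0$ and $B=\widetilde Y_{l-1}$. We have $\|B\|_2\le2\|Y_{l-1}\|_2$, $\|B\|_g\le\|Y_{l-1}\|_2$ and $\|B\|_F\le\|Y_{l-1}\|_F$. By (3.5) and (3.6),
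$$\mu_2\le3.07\alpha^2,\qquad\mu_F\le3.07\alpha\beta.$$
In Models I and II we use Lemma 3(a). In Model III we argue as for $E_G$, discarding an event of probability $2ne^{-\eta^2/2}$ for each $l$. In the three models, respectively,
$$\frac{\|E_l\|_*}{u\alpha^2}\le\begin{cases}j\,[1.001(m-1+\sqrt n)+3.07(n+\sqrt n)+3.08],\\ 1.001\eta\sqrt m+j\,[3.07(n+\sqrt n)+3.08],\\ 1.001\eta\sqrt m+3.07\eta\sqrt{n+1}+3.08.\end{cases}$$
Each expression is at most $1.01(g+5c)$.

These estimates do not require the $l$-th pivot $\pi$ to be positive. If $\pi\le0$, the leading $l\times l$ block of $M+E_l$ equals that of $Y_{l-1}^\top Y_{l-1}+\pi e_le_l^\top$. The first term has rank $l-1$, so this block is not positive definite, contrary to (3.5). Hence $\pi>0$, which completes the induction. Take $l=n$ and use (3.6). ∎

**Lemma 5** (Triangular solve). *Let $U$ be an orthonormal basis of the range of $X$. When the conclusions of Lemma 4 hold for an admissible pass, $WY=X+F$ with*
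$$\|F\|_F\le2.6bu\beta\le0.04\sqrt\varepsilon\,\alpha,\qquad\|U^\top F\|_*\le3.3cu\alpha,$$
$$\|FY^{-1}\|_2\le0.04,\qquad\|W\|_2\le1.12.$$
*In Model III, this excludes a further event of probability at most $4ne^{-\eta^2/2}$.*

*Proof.* From $Y^\top Y\succeq X^\top X+(s-\varepsilon\alpha^2)I$ and admissibility,
$$\|Y^{-1}\|_2\le(\sqrt\varepsilon\,\alpha)^{-1},\qquad\|XY^{-1}\|_2\le\sqrt{8/7}\le1.07.$$
By (3.2),
$$\frac{(2.6bu\beta)^2}{\varepsilon\alpha^2}\le\frac{6.76\,b^2j^2u}{5.05\,c}\le1.34\,nbu\le0.04^2.$$

Let $W_l$ and $F_l$ consist of the first $l$ columns of $W$ and $F$. Suppose that $\|W_{l-1}\|_2\le1.12$, which is vacuous for $l=1$. Apply Lemma 3 to the first $l$ columns, with $C=X$, $A=W_{l-1}$ and $B$ the first $l-1$ rows of $\widetilde Y$. Then $\mu_F\le2.14\beta$ and $\mu_2\le3.3\alpha$.

Since $n+\sqrt n\le1.21(n+1)$, Lemma 3(a) gives $\|F_l\|_F\le2.6bu\beta$ in Models I and II. In Model III, Lemmas 3(b) and 2(b) give the same bound outside an event of probability $2e^{-\eta^2/2}$. As $Y$ is triangular, it follows that $\|W_l\|_2\le1.07+0.04\le1.12$. Induction proves all claims except the one on $U^\top F$.

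In Models I and II, that claim follows from $b\beta=c\alpha$. In Model III, write $U^\top F=\sum\delta_tK_t$ with $K_t=\pm z_tU^\top e_pe_q^\top$. By Lemma 3(c), both $\sum K_tK_t^\top$ and $\sum K_t^\top K_t$ have norm at most $(n+1)(3.3\alpha)^2$. Apply Lemma 2(a) to the matrices $H_t=\begin{pmatrix}0&K_t\\K_t^\top&0\end{pmatrix}$ of order $2n$. ∎

**Lemma 6** (Product of factors). *For $Z,Y\in\mathbb R^{n\times n}$,*
$$\|fl(ZY)-ZY\|_F\le1.22bu\|Z\|_2\|Y\|_F.$$
*In Model III, this excludes an event of probability at most $2e^{-\eta^2/2}$.*

*Proof.* Use Lemma 3(a) in Models I and II, and Lemmas 3(b) and 2(b) in Model III. ∎

### 3.4. Proof of Theorem 1

We apply the lemmas to each step conditionally on the preceding steps. In Model III, a pass contributes $(2n^2+6n)e^{-\eta^2/2}$ to the exceptional probability, and a product contributes $2e^{-\eta^2/2}$. Even three passes and two products contribute at most $\varphi_0$, since
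$$3(2n^2+6n)+4\le16n^2.\tag{3.7}$$

#### 3.4.1. Orthogonality

The first pass is admissible, and Lemma 4 gives $Y^\top Y\preceq\frac98X^\top X$. By Lemma 5,
$$\sigma_{\min}(W)\ge\sqrt{8/9}-0.04\ge0.9,\qquad\kappa_2(W)\le1.25.$$
So the second pass is admissible too. Write $Z^\top Z=W^\top W+E'$ and $QZ=W+F'$. Then
$$Q^\top Q-I=Z^{-\top}\big(-E'+W^\top F'+F'^\top W+F'^\top F'\big)Z^{-1}.\tag{3.8}$$
By Lemmas 4 and 5, the middle factor has norm at most
$$\big(1+6.6/5.05+0.04^2\big)\varepsilon_2\|W\|_2^2\le2.31\,\varepsilon_2\|W\|_2^2,$$
in the norm specified in (3.3). Moreover,
$$\|W\|_2^2\|Z^{-1}\|_2^2\le\frac{\kappa_2(W)^2}{1-\varepsilon_2\kappa_2(W)^2}\le1.58.$$
This proves (3.3).

#### 3.4.2. Residual

With $R=ZY+\Delta$, we have $QR-X=F+F'Y+Q\Delta$. The lemmas give $\|W\|_2,\|Q\|_2\le1.12$ and $\|Z\|_2\le1.14$. Therefore
$$\frac{\|QR-X\|_F}{b\sqrt n\,u\alpha}\le2.6+2.6\cdot1.12\cdot1.01+1.12\cdot1.22\cdot1.14\cdot1.01\le8.$$
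This proves (3.4). ∎

## 4. An error analysis of Shifted CholeskyQR3 with a smaller shift

### 4.1. The result for Shifted CholeskyQR3

We retain the settings of Section 3.1.

**Theorem 2** (Error bounds for Shifted CholeskyQR3). *Suppose that Assumption 1 and (3.1) hold, and that*
$$2\varepsilon_1\|X\|_2^2\le s\le\frac{\|X\|_F^2}{75n},\qquad\sigma_{\min}(X)\ge5\sqrt{s\varepsilon_2}.\tag{4.1}$$
*With probability at least $1-\varphi_0$, Shifted CholeskyQR3 completes, $Q$ satisfies (3.3), and*
$$\|QR-X\|_F\le14b\sqrt n\,u\|X\|_2.$$
*For the smallest shift $s=2\varepsilon_1\|X\|_2^2$, condition (4.1) reduces to*
$$\kappa_2(X)\le\frac1{5\sqrt{2\varepsilon_1\varepsilon_2}}.\tag{4.2}$$

The interval for $s$ is nonempty by (3.2). Table 1 compares the orders of the bounds.

**Table 1.** Bounds for Shifted CholeskyQR3, uniform over $X$, with constants omitted.

| Analysis | $s/(u\Vert X\Vert_2^2)$ | Range of $u\kappa_2(X)$ | $\Vert Q^\top Q-I\Vert_F/u$ | $\Vert QR-X\Vert_F/(u\Vert X\Vert_2)$ |
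|---|---|---|---|---|
| [4, 5], Model I | $mn$ | $(mn)^{-1}$ | $mn$ | $n^2$ |
| Theorem 2, Model I | $m\sqrt n$ | $(m\sqrt n)^{-1}$ | $m\sqrt n$ | $n^{3/2}$ |
| [6], Model II | $n(\eta\sqrt m+n)$ | $[mn^2(\eta\sqrt m+n)]^{-1/2}$ | $mn$ | $n^2$ |
| Theorem 2, Model II | $\eta\sqrt m+n^{3/2}$ | $[m\sqrt n(\eta\sqrt m+n^{3/2})]^{-1/2}$ | $m\sqrt n$ | $n^{3/2}$ |
| Theorem 2, Model III | $\eta\sqrt m$ | $(\eta\sqrt m)^{-1}$ | $\eta\sqrt{mn}$ | $\eta n$ |

### 4.2. A lemma for the proof of Theorem 2

**Lemma 7** (The condition number after the shifted pass). *Suppose that an admissible pass with $s>0$ satisfies the conclusions of Lemmas 4 and 5, and that $35cu\kappa_2(X)\le1$. Then*
$$\kappa_2(W)\le1.24\sqrt{1+1.5s/\sigma_{\min}(X)^2}.$$

*Proof.* For every vector $x$,
$$\|WYx\|_2\ge\|U^\top(X+F)x\|_2\ge(1-3.3/35)\|Xx\|_2.$$
On the other hand,
$$\|Yx\|_2^2\le\|Xx\|_2^2+1.5s\|x\|_2^2\le\big(1+1.5s/\sigma_{\min}(X)^2\big)\|Xx\|_2^2.$$
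These inequalities bound $\sigma_{\min}(W)$ from below. Combine them with $\|W\|_2\le1.12$. ∎

### 4.3. Proof of Theorem 2

#### 4.3.1. Completion and orthogonality

The first pass is admissible. With its value of $c$, both $\varepsilon_1$ and $\varepsilon_2$ are at least $5.05cu$. Thus (4.1) gives
$$\sigma_{\min}(X)\ge5\sqrt{2\varepsilon_1\varepsilon_2}\,\alpha\ge35cu\alpha.$$
By Lemma 7 and (4.1),
$$\varepsilon_2\kappa_2(W)^2\le1.24^2(0.005+1.5/25)\le\tfrac18.$$
Theorem 1 now applies to $W$ and gives completion and (3.3). If the original model is II, we apply Theorem 1 in Model I.

#### 4.3.2. Residual

Theorem 1 also gives $\|QZ-W\|_F\le8\cdot1.12\,b\sqrt n\,u$ and $\sigma_{\min}(Q)\ge0.98$. Hence $\|Z\|_2\le1.16$. With $R=ZY+\Delta$,
$$QR-X=F+(QZ-W)Y+Q\Delta.$$
Lemmas 4–6 yield
$$\frac{\|QR-X\|_F}{b\sqrt n\,u\alpha}\le2.6+8\cdot1.12\cdot1.01+1.12\cdot1.22\cdot1.16\cdot1.01\le14.$$
By (3.7), the total exceptional probability is at most $\varphi_0$. ∎

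**Remark 1.** In Model II, the shift $2\varepsilon_1\|X\|_2^2$ is always below the one in (2.1). The bound (4.2) exceeds the one in (2.1) by a factor of at least $2.6\sqrt j\,n^{1/4}$, because
$$\eta\sqrt m+5(n+1)j\le5j(\eta\sqrt m+n+1),\qquad m+5(n+1)\le3.4(m+n+1).$$
When $\eta\sqrt m\ge nj$, the gains have order $j^2$ for the shift and $jn^{1/4}$ for the range.

For example, take $m=10^6$, $n=10^3$, $\eta=8$ and $u=2^{-53}$, and bound $j$ by $\sqrt n$. Then (2.1) allows $\kappa_2(X)$ up to about $1.2\cdot10^6$. Condition (4.2) allows $3.9\cdot10^7$, $5.4\cdot10^8$ and $1.3\cdot10^{11}$ in Models I, II and III.

## 5. Sharpness in floating-point arithmetic

### 5.1. General settings

We use binary arithmetic with $t$-bit significands and an unbounded exponent range, and take $u=2^{1-t}$. Sums are recursive: a Gram matrix accumulates the rows in order, and Cholesky factorization subtracts the products one at a time, in order. The three models are realized as follows.

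- **Arithmetic I** rounds to nearest.
- **Arithmetic II** uses stochastic rounding for the first Gram matrix and rounds to nearest elsewhere.
- **Arithmetic III** uses stochastic rounding throughout.

Stochastic rounding chooses between the two neighboring floating-point numbers without bias, using fresh randomness for each operation.

Fix $0<\varphi\le\frac12$ and put $\eta=\sqrt{2\log(16n^2/\varphi)}$, so that $\varphi_0\le\varphi$. In the three arithmetics, respectively, define
$$(L_1,L_2)=(m\sqrt n,\ m\sqrt n),\qquad(\eta\sqrt m+n^{3/2},\ m\sqrt n),\qquad(\eta\sqrt m,\ \eta\sqrt m).$$
For every $X$ we have $\varepsilon_1\lesssim L_1u$ and $\varepsilon_2\lesssim L_2u$.

### 5.2. The lower bounds

**Theorem 3** (Sharpness). *There is an absolute constant $K$ with the following property. Let $n\ge K$ and $m\ge\max(Kn,\eta^2)$, and let $u$ be sufficiently small in terms of $m,n,\varphi$. In each arithmetic, there are floating-point $m\times n$ matrices as follows.*

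*(a) A matrix with $\kappa_2(X)\le K/\sqrt{L_1u}$ on which CholeskyQR2 breaks down with probability greater than $\varphi$.*

*(b) A matrix with $\kappa_2(X)\le K/(u\sqrt{L_1L_2})$ on which, for every shift $s\ge0$, Shifted CholeskyQR3 breaks down with probability greater than $\varphi$. For $s\le L_1u\|X\|_2^2/K$, this already holds for the first pass.*

*(c) A matrix with $\kappa_2(X)\le2$ on which either algorithm, for every shift, returns $\|Q^\top Q-I\|\ge L_2u/K$ with probability greater than $\varphi$. The norm is the one in (3.3).*

Arithmetic I is deterministic, so these events are certain there.

### 5.3. Lemmas for the proof of Theorem 3

Constants in $O(\cdot)$ may depend on $m,n,\varphi$, but not on $u$, the shift or the rounding errors. The constant $K$ is chosen last.

The gaps next to a nonzero floating-point number $x$ lie between $u|x|/2$ and $u|x|$. We use the following three facts.

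- **(F1)** Under rounding to nearest, $fl(x+z)=x$ if $|z|<u|x|/4$.
- **(F2)** Under stochastic rounding, if $x>0$ and $ux/33\le z\le ux/7$, then $x+z$ is rounded up with probability between $1/33$ and $2/7$. The error therefore has variance $\asymp u^2x^2$.
- **(F3)** If Cholesky factorization completes on a matrix of order $d\le n$ and norm $\lesssim1$, its backward error is $\lesssim d^{3/2}u$. Indeed, Lemma 1 gives $\|Y\|_2\lesssim1$ for small $u$. Lemma 3(a) then applies with $d$ in place of $n$, and the square roots add $\lesssim\sqrt d\,u$.

Call a floating-point matrix $B$ *critical at level $h$* if

- it has at most $m/4$ rows and $n/2$ columns;
- $\|B\|_2\asymp1$ and $\sigma_{\min}(B)^2\gtrsim h$;
- for every $0\le s\le h$, a pass on $B$ breaks down with probability at least $1.1\varphi$.

Suppose that $B$ has rows $b_i^\top$ and that $B^\top B=G_0+O(u)$, with $G_0$ independent of $u$. A *distorted copy* of $B$ is a floating-point matrix with rows
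$$\rho\,b_i^\top(T+O(u)).$$
Here $\rho>0$, and $T^{-1}$ is the Cholesky factor of $I+\theta G_0$ for some $0\le\theta\le1/16$. The $O(u)$ term may depend on $i$. The matrix $B$ itself is the case $\theta=0$, $\rho=1$. Our estimates are invariant under scaling, so we may normalize $\rho$ when analyzing an unshifted pass.

For the next two lemmas, let $k\ge4$ be a power of $4$ and put $v=\mathbf 1/\sqrt k$. Let $H$ be the $k\times k$ Kronecker power of $\frac12\mathbf 1\mathbf 1^\top-I_4$. It is symmetric and orthogonal, has entries $\pm k^{-1/2}$, and satisfies $Hv=v$. Choose a power of two $\zeta$ with
$$\frac u{256\sqrt k}<\zeta^2\le\frac u{64\sqrt k}.$$
Define the rows $z_\pm=\zeta(\mathbf 1^\top,\pm\mathbf 1^\top)$ of length $2k$ and the unit vector $y_0=(v^\top,-v^\top)^\top/\sqrt2$.

**Lemma 8** (Stagnation in the Gram matrix). *Under rounding to nearest, there is a critical matrix at a level $h\asymp m\sqrt n\,u$ such that an unshifted pass breaks down on every distorted copy.*

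*Proof.* Take $n/16<k\le n/4$, $N=\lfloor m/16\rfloor$, $\nu=Nk\zeta^2$ and $h=\nu/2$. The matrices
$$\Pi=(I-H)/2,\qquad\Pi'=(I+H)/2-vv^\top$$
are orthogonal projectors annihilating $v$. Form $B$ by stacking, in this order, $\operatorname{diag}(\Pi,\Pi)$, $2N$ copies of $z_+$, $N$ copies of $z_-$, and $\operatorname{diag}(\Pi',\Pi')$. Then
$$B^\top B=I_2\otimes(I-vv^\top)+\nu\begin{pmatrix}3&1\\1&3\end{pmatrix}\otimes vv^\top,$$
with eigenvalues $1$, $4\nu$ and $2\nu$.

Let $A$ be $B$ or a distorted copy, and let $s\le h$. After absorbing a scalar into $\rho$, we have $T=I_2\otimes T_0$, where $T_0^{-1}$ is the Cholesky factor of $I-\frac\theta{1+\theta}vv^\top$. Inverting the leading principal blocks of this matrix gives
$$T_0e_q=\frac{e_q+a_q(e_1+\dots+e_q)}{\sqrt{1+a_q}},\qquad a_q=\frac\theta{(1+\theta)k-\theta q}\le\frac1{16k}.$$
Thus the entries of $T_0-I$ lie in $[0,1/(16k)]$. It follows that the entries of $T_0^\top\Pi T_0-\Pi$ have modulus at most $1/(8\sqrt k)+1/(256k)$. All entries of $\Pi$ have modulus at least $1/(2\sqrt k)$.

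After the first $2k$ rows of $A$, the computed partial sums in the two diagonal blocks therefore have modulus at least $1/(4\sqrt k)$. The next $3N$ rows contribute products of modulus at most $2\zeta^2$. By (F1), all these products are lost in the diagonal blocks. In the off-diagonal blocks, the partial sums are $O(u)$, so these additions have errors $O(u^2)$.

Put $y=T^{-1}y_0$, so that $\|y\|_2\le1$ and $\|Ay\|_2^2=2\nu+O(u^2)$. The lost products account for $3\nu+O(u^2)$ in this quadratic form. By Lemma 3(a), the multiplications and the at most $4k$ other layers contribute $\lesssim n^{3/2}u$. If the factorization completed, (F3) would give, for an absolute constant $C$,
$$0\le\|Yy\|_2^2\le2\nu-3\nu+h+Cn^{3/2}u+O(u^2).$$
The right side is negative, because $\nu\asymp m\sqrt n\,u$ and $m\ge Kn$. ∎

**Lemma 9** (Stagnation in the factorization). *For the first pass in Arithmetic II, there is a critical matrix at a level $h\asymp n^{3/2}u$.*

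*Proof.* Let $\Lambda\ge8$ be a sufficiently large absolute constant. Take $n/(4\Lambda)<k\le n/\Lambda$, $N=\lfloor n/16\rfloor$, $\nu=Nk\zeta^2$ and $h=\nu/2$. With $\Gamma=(H+vv^\top)/2$ and $J=(I-vv^\top)/2$, put
$$B=\begin{pmatrix}I_{4N}&\mathbf 1_{4N}z_+\\0&\mathbf 1_Nz_-\\0&B_0\end{pmatrix},\qquad B_0=\begin{pmatrix}I&\Gamma\\0&J\\0&J\\0&J\end{pmatrix},\qquad\text{so that}\quad B_0^\top B_0=\begin{pmatrix}I&\Gamma\\\Gamma&I\end{pmatrix}.$$
The last matrix has null vector $y_0$, and its other eigenvalues lie in $[\frac12,2]$. The Schur complement of $I_{4N}$ in $B^\top B$ is $B_0^\top B_0+2\nu y_0y_0^\top$. Since $z_+=O(\sqrt u)$, we get $\|B\|_2\asymp1$ and $\sigma_{\min}(B)^2\ge\nu$.

The first $4N$ rows of the Gram matrix are computed exactly. In its trailing block of order $2k$, the first $5N$ rows of $B$ cause errors $O(u^2)$. The other $4k$ rows cause errors $\lesssim k^{3/2}u$, by Lemma 3(a) with $2k$ in place of $n$. After a shift $s\le h$, the quadratic form of this block at $y_0$ is at most $2\nu+h+Ck^{3/2}u$, with $C$ absolute.

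Each of the first $4N$ Cholesky steps subtracts $\zeta^2(1+O(u))$ from every entry of this block. The entries of $\Gamma$ have modulus at least $1/(4\sqrt k)$. By (F1), the subtractions are lost in the off-diagonal blocks and on the main diagonal. The other entries are $O(u)$, so there the subtractions take effect up to $O(u^2)$. They lower the quadratic form by
$$4N(k-1)\zeta^2+O(u^2)\ge3\nu+O(u^2).$$

The remaining matrix thus has an eigenvalue at most $-\nu/2+Ck^{3/2}u+O(u^2)$. Since $\nu\gtrsim\Lambda k^{3/2}u$, (F3) shows that its factorization cannot complete when $\Lambda$ is large enough. ∎

From now on, $N=\lfloor m/8\rfloor$, and $\zeta$ is a power of two with $u/32<\zeta^2\le u/8$.

**Lemma 10** (One large deviation among many sums). *Consider at least $n/5$ independent sums of martingale differences $\xi_0+\xi_1+\dots+\xi_N$. Suppose that $\mathbb E\xi_0^2\lesssim nu^2$, and that $|\xi_i|\lesssim u$ and $\mathbb E(\xi_i^2\mid\text{past})\gtrsim u^2$ for $i\ge1$. With probability at least $1.26\varphi$, one of the sums is at most $-\lambda$. Here $\lambda\asymp\eta\sqrt m\,u$ depends only on $m,n,\varphi,u$ and the implied constants.*

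*Proof.* Let $S$ be a sum of $L$ consecutive $\xi_i$ with $i\ge1$, and condition on their past. Then $\mathbb ES=0$ and $\mathbb ES^2\asymp Lu^2$, and Azuma's inequality gives $\mathbb ES^4\lesssim L^2u^4$. By Hölder's inequality,
$$2\,\mathbb E\max(-S,0)=\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\gtrsim\sqrt L\,u.$$
The Paley–Zygmund inequality now gives $\Pr(S\le-2a\sqrt L\,u)\ge a$ for a constant $0<a\le e^{-8}$.

Put $r=\lfloor\log(n/(20\varphi))/\log(1/a)\rfloor$. For large $K$, we have $r\asymp\eta^2$ and $1\le r\le\eta^2/16\le N$. Split $1,\dots,N$ into $r$ blocks of length at least $N/(2r)$. By Chebyshev's inequality, $|\xi_0|\lesssim\sqrt n\,u$ with probability at least $\frac12$. Since $m\ge Kn$, successive conditioning shows that each full sum is at most
$$-\lambda:=-\tfrac12a\sqrt{Nr}\,u$$
with probability at least $a^r/2\ge10\varphi/n$. By independence, this happens for some sum with probability at least $1-e^{-2\varphi}\ge1.26\varphi$. ∎

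**Lemma 11** (Fluctuations under stochastic rounding). *In Arithmetic III, there is a critical matrix at a level $h\asymp\eta\sqrt m\,u$ such that an unshifted pass on any distorted copy breaks down with probability at least $1.1\varphi$. If $\eta\sqrt m\ge n^{3/2}$, this matrix is also critical for the first pass in Arithmetic II.*

*Proof.* Let $k=\lfloor n/4\rfloor$, and let $\omega=O(\sqrt u)$ be a power of two, fixed below. Form $B$ by stacking $I_k\otimes(1,1)$, $\omega I_k\otimes(1,-1)$ and $N$ copies of $\zeta\mathbf 1^\top$. Then $G_0=I_k\otimes\mathbf 1_2\mathbf 1_2^\top$ and $\sigma_{\min}(B)^2=2\omega^2$.

Let $A$ be $B$ or a distorted copy with $\rho=1$. For $1\le i\le k$, put $y_i=T^{-1}(e_{2i-1}-e_{2i})$. This vector is supported on the $i$-th pair of coordinates, and its first entry there is $(1+\theta)^{-1/2}$. Also,
$$\|y_i\|_2^2=2,\qquad\|Ay_i\|_2^2=4\omega^2+O(u^2).$$

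The errors $y_i^\top(G-A^\top A)y_i$ involve disjoint entries of $G$, so they are independent. Up to $O(u^2)$, each equals $\xi_0+\dots+\xi_N$. Here $\xi_0$ collects the errors from the first $2k$ rows, and each later term collects the three addition errors from one of the last $N$ rows. Clearly $\mathbb E\xi_0^2\lesssim nu^2$, and the later terms have modulus $\lesssim u$.

During the last $N$ rows, the first diagonal entry of the pair has partial sum $x=(1+\theta)^{-1}+O(u)$ and receives terms $\zeta^2x(1+O(u))$. So (F2) gives the variance bound required by Lemma 10. The implied constants do not depend on $\omega$. With $\lambda$ from that lemma, fix
$$h=\lambda/16,\qquad\lambda/64<\omega^2\le\lambda/16.$$
For $s\le h$, with probability at least $1.26\varphi$, some $i$ satisfies
$$y_i^\top(G+sI)y_i\le4\omega^2+2h-\lambda+O(u^2)\le-\lambda/2.$$

Condition on such a $G$ and fix such an $i$. The shift and the factorization perform $\lesssim n$ operations on the three entries of this pair. If the factorization completes, Lemma 1 shows that all their results have modulus $\lesssim1$. Completion also requires their errors to raise the quadratic form by at least $\lambda/2$.

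In Arithmetic II, these errors total $\lesssim nu$. This is insufficient when $\eta\sqrt m\ge n^{3/2}$ and $n\ge K$.

In Arithmetic III, the two square roots contribute $\lesssim u$. Apply Lemma 2(b), with $3$ in place of $\eta$, to the other errors. For an absolute constant $C$, the probability that the factorization completes and the errors total more than $C\sqrt n\,u$ is below $0.1$. Since $C\sqrt n\,u<\lambda/2$, breakdown has probability at least $0.9\cdot1.26\varphi\ge1.1\varphi$. ∎

### 5.4. Proof of Theorem 3

#### 5.4.1. Breakdown

Choose matrices $B_1$ and $B_2$ as follows.

- In Arithmetic I, take both from Lemma 8.
- In Arithmetic II, take $B_2$ from Lemma 8. Take $B_1$ from Lemma 11 if $\eta\sqrt m\ge n^{3/2}$, and from Lemma 9 otherwise.
- In Arithmetic III, take both from Lemma 11.

Their levels satisfy $h_1\asymp L_1u$ and $h_2\asymp L_2u$. Operations with zero are exact, so a pass treats the blocks of a block diagonal matrix separately. We may therefore pad to size $m\times n$ with an identity block and zero rows. Padding $B_1$ proves (a).

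For (b), choose a power of two $\tau$ with $h_1/64<\tau^2\le h_1/16$, and let $X$ be $\operatorname{diag}(B_1,\tau B_2)$, padded in this way. Then
$$\|X\|_2\asymp1,\qquad\sigma_{\min}(X)^2\gtrsim h_1h_2\asymp L_1L_2u^2.$$
If $s\le h_1$, the first pass breaks down on $B_1$ with probability at least $1.1\varphi$.

Now let $s>h_1$, and suppose that the first pass completes. Put $\theta=\tau^2/s\le1/16$. On the second block, the computed shifted Gram matrix is $s(I+\theta G_0+O(u))$. The matrices $I+\theta G_0$ form a compact family of positive definite matrices, near which the Cholesky factor is smooth. By Lemma 1, the computed factor is $\sqrt s\,(T^{-1}+O(u))$.

The second part of Lemma 1 then shows that the corresponding block of $W$ has rows $(\tau/\sqrt s)\,b_i^\top(T+O(u))$. This block is a distorted copy of $B_2$. By Lemma 8 or Lemma 11, the second pass breaks down with conditional probability at least $1.1\varphi$. This proves (b).

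#### 5.4.2. Loss of orthogonality

Let $X$ consist of $I_n$, followed by $N$ copies of $\zeta\mathbf 1^\top$ and by zero rows. Then $X^\top X=I+O(u)$. Every pass, shifted or not, completes on a matrix with rows $\rho\,x_i^\top(I+O(u))$ and returns another matrix of this form.

Condition on the input $W$ of the last pass and normalize $\rho=1$. Its Cholesky factor is $I+O(u)$, so (3.8) gives
$$(Q^\top Q-I)_{qq}=-E'_{qq}+2(W^\top F')_{qq}+O(u^2).\tag{5.1}$$

In Arithmetics I and II, (F1) shows that the $N$ small rows are lost in every diagonal entry of the Gram matrix. They contribute $N\zeta^2+O(u^2)\asymp mu$ to (5.1). The first $n$ rows contribute $\lesssim nu$, and by Lemma 1 so do the factorization and the solve. Since $m\ge Kn$, every diagonal entry in (5.1) is $\gtrsim mu$. Hence $\|Q^\top Q-I\|_F\gtrsim m\sqrt n\,u$.

In Arithmetic III, (F2) and Lemma 10 apply to the $n$ diagonal entries of the Gram matrix, as in the proof of Lemma 11. With probability at least $1.26\varphi$, one of them has error at most $-\lambda+O(u^2)$. Condition on the Gram matrix and fix such an index $q$.

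Apart from a square root error $\lesssim u$, the factorization and the solve contribute a martingale to (5.1). By Lemma 3(c), its squared coefficients sum to $\lesssim n$. By Lemma 2(b), it has modulus $\lesssim\sqrt n\,u$ with probability at least $0.9$. Thus $\|Q^\top Q-I\|_2\ge\lambda/2\asymp\eta\sqrt m\,u$ with probability greater than $\varphi$. This proves (c). ∎

**Remark 2.** Theorem 3 concerns bounds that are uniform over $X$ and over the orders of summation allowed by Assumption 1. Particular matrices or summation trees may admit better bounds. We do not claim that the residual bounds are optimal.

## 6. Conclusions

With a common order of summation, the factor $mn$ in the theory of CholeskyQR2 and Shifted CholeskyQR3 becomes $m\sqrt n$ for arbitrary rounding errors. In the fully randomized model, the shift, the condition on $\kappa_2(X)$ and the $2$-norm loss of orthogonality are governed by $\sqrt{m\log(n/\varphi)}$, where $\varphi$ is the failure probability. In the model of Guan and Fan, the first pass is governed by $\sqrt{m\log(n/\varphi)}+n^{3/2}$ and the later passes by $m\sqrt n$. Recursive summation attains each of these orders, and no choice of shift widens the guaranteed range of condition numbers by more than a constant factor.
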